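\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NRM}[1]{\|#1\|}
\newcommand{\DOT}[1]{\langle #1\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\title{Small spectral gaps in the\\ Dirichlet Markov Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Let $M$ be uniformly distributed on the polytope of $n\times n$ Markov
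  matrices. We compute, up to a factor $1+o(1)$ as $n\to\infty$, the
  probability that its spectral gap $1-|\lambda_2(M)|$ is at most $\eps$. A
  single explicit formula holds uniformly for
  $\exp(-n^{1/1000})\leq\eps\leq1-\kappa/\sqrt n$, for any fixed $\kappa>1$.
  In this range, a small gap is typically caused by one state that the chain is
  slow to leave. When $\eps$ passes below $1/n$, this state also becomes hard
  to reach, and the exponent of $\eps$ moves from $n-1$ to $2n-2$. The formula
  cannot hold for all small $\eps$: for fixed $n\geq3$, we show that the
  probability is of order $\eps^{2n-2}\log(1/\eps)$ as $\eps\to0$.
\end{abstract}

{\footnotesize\textbf{AMS 2020 Mathematics Subject Classification:} 60B20;
  15B51; 60F10; 60J10.}

\section{Introduction}

A Markov chain picked at random on a large state space forgets its starting
point very quickly. How rare are the chains that do not, and what do they look
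like? We study these questions for the uniform law $\cU(\cM_n)$ on the polytope
$\cM_n$ of $n\times n$ Markov matrices. This is the Dirichlet Markov Ensemble
of Chafa\"\i\ \cite{chafai}. If $M\sim\cU(\cM_n)$, then the rows of $M$ are
independent and uniform on the simplex. We label the eigenvalues so that
$1=\lambda_1\geq|\lambda_2|\geq\cdots\geq|\lambda_n|$, and we call
$$
\gamma=1-|\lambda_2|
$$
the \emph{spectral gap}. Thus $\dP(\gamma\leq\eps)$ is the fraction of the
volume of $\cM_n$ occupied by the chains with relaxation time at least
$1/\eps$.

A theorem of Goldberg and Neumann \cite{GN} shows that this fraction tends to
$0$ for every fixed $\eps<1$. It was conjectured in \cite{chafai} that
$\sqrt n\,M$ obeys the circular law and that $\sqrt n\,|\lambda_2|\to1$; see
also the numerical study \cite{horvat}. Bordenave, Caputo and Chafa\"\i\
\cite{BCC} proved the circular law, together with the almost sure bound
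$\limsup\sqrt n\,|\lambda_2|\leq2$. Our aim is to find exactly how small the
exceptional probability in such statements can be made.

\subsubsection*{Lower tail of the spectral gap}

Throughout, $m=n-1$ and $r=1-\eps$. We define $\beta\in(0,1)$ and $\Phi>0$ by
\begin{equation}\label{eq:beta}
  m\eps=\frac{\beta(2-\beta)}{1-\beta}
  \quad\text{and}\quad
  \Phi=\left(\frac{\beta^2e^{1-\beta}}{m(1-\beta)}\right)^m.
\end{equation}
The number $\beta$ increases from $0$ to $1$ as $m\eps$ goes from $0$ to
$\infty$.

\begin{thm}[Lower tail]\label{th:tail}
  Let $M\sim\cU(\cM_n)$ and fix $\kappa>1$. As $n\to\infty$, uniformly over
  \begin{equation}\label{eq:range}
    \exp(-n^{1/1000})\leq\eps\leq1-\frac{\kappa}{\sqrt n},
  \end{equation}
  we have
  $$
  \dP(\gamma\leq\eps)=(1+o(1))\,\frac{n\,\Phi}{\sqrt{1+(1-\beta)^2}}\,
  \exp\left(\frac{1-\beta^2}{2}+\frac{1}{2(nr^2-1)}\right).
  $$
\end{thm}

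Expanding $\beta$ for large and for small $m\eps$ gives three special cases.

\begin{cor}\label{co:tail}
  Let $M\sim\cU(\cM_n)$ and $n\to\infty$. For every fixed $\rho>1$,
  $$
  \dP(\sqrt n\,|\lambda_2|\geq\rho)\sim
  n\exp\left(-\rho\sqrt n-\frac{\rho^2}{2}-1+\frac{1}{2(\rho^2-1)}\right).
  $$
  For every fixed $\eps\in(0,1)$,
  $$
  \dP(\gamma\leq\eps)\sim n\,e^{-1/\eps}\,\eps^{n-1}.
  $$
  If $\eps$ satisfies \eqref{eq:range} and $n^2\eps\to0$, then
  $$
  \dP(\gamma\leq\eps)\sim
  n\sqrt{\frac e2}\left(\frac{e(n-1)}{4}\right)^{n-1}\eps^{2n-2}.
  $$
\end{cor}

The threshold $1$ for $\kappa$ is optimal, since the circular law gives
$\dP(\sqrt n\,|\lambda_2|\geq\rho)\to1$ for $\rho<1$. The first estimate is
summable in $n$, so that with the circular law it also yields the almost sure
limit predicted in \cite{chafai}.

\subsubsection*{Shape of a slow chain}

Under $\cU(\cM_n)$, a column of $M$ has sum close to $1$. The next theorem
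identifies $\beta$ as the sum of the off--diagonal entries of one exceptional
column.

\begin{thm}[One slow state]\label{th:shape}
  In the setting of theorem \ref{th:tail}, conditionally on $\gamma\leq\eps$,
  the following holds with probability $1-o(1)$. The eigenvalue $\lambda_2$ is
  real and positive, $|\lambda_3|<r$, and exactly one state $i$ has
  $M_{i,i}\geq r/2$. This state satisfies
  $$
  M_{i,i}=(1+o(1))\,r,\quad
  \sum_{j\neq i}M_{i,j}=(1+o(1))\Big(\eps-\frac\beta m\Big),\quad
  \sum_{j\neq i}M_{j,i}=(1+o(1))\,\beta.
  $$
\end{thm}

The gap is thus shared between the rate $\eps-\beta/m$ at which the chain
leaves $i$ and the rate $\beta/m$ at which it comes back. For $\eps\gg1/n$ the
second rate keeps its usual value, and only a row is atypical. For
$\eps\ll1/n$ both rates are close to $\eps/2$, and a column is atypical as
well. This accounts for the doubling of the exponent.

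\subsubsection*{Fixed dimension}

Some lower bound on $\eps$ is necessary in theorem \ref{th:tail}, because of
the following result.

\begin{thm}[Logarithmic correction]\label{th:fixed}
  Let $n\geq3$ and $M\sim\cU(\cM_n)$. There are constants $c_n,C_n>0$ such that
  for every $0<\eps\leq1/2$,
  $$
  c_n\,\eps^{2n-2}\log(1/\eps)\leq\dP(\gamma\leq\eps)
  \leq C_n\,\eps^{2n-2}\log(1/\eps).
  $$
  In particular, the relaxation time $1/\gamma$ has a finite moment of order
  $p>0$ if and only if $p<2n-2$.
\end{thm}

The logarithm comes from chains with a second slow state, whose exit rate can
be placed at any scale between $\eps$ and $1$ for the same cost. We have not
optimized the exponent $1/1000$ in \eqref{eq:range}, and we do not determine
the scale at which the formula of theorem \ref{th:tail} stops being valid.

\subsubsection*{Other ensembles}

Large deviations of the spectral radius have been studied for the Ginibre
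ensembles by Xu and Zeng \cite{XZ}, and for i.i.d.\ sub--Gaussian entries by
Han \cite{han}. Their upper tails have speed $n$, whereas the first estimate of
corollary \ref{co:tail} has speed $\sqrt n$. The closest works in spirit are
those of Bordenave and Caputo \cite{BC} and Augeri \cite{augeri} on Wigner
matrices without Gaussian tails, where deviations are produced by a sparse set
of large entries. We borrow from them the separation of these entries from the
rest of the matrix. The treatment of an outlier through a determinant and a
Neumann series follows Tao \cite{tao}, and the use of the convex hull of an
eigenvector goes back to Dmitriev and Dynkin \cite{DD}. These large deviation
principles are on the logarithmic scale and concern matrices with independent
entries. To our knowledge, the order of $\dP(\gamma\leq\eps)$ had not been
determined for the Dirichlet Markov Ensemble.

Section \ref{se:structure} reduces the event $\gamma\leq\eps$ to a linear
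inequality on one row. Theorems \ref{th:tail} and \ref{th:shape} are proved in
section \ref{se:tail}, and theorem \ref{th:fixed} in section \ref{se:fixed}.

\section{Structure of the chains with a small gap}
\label{se:structure}

In this section and the next one, $n$ is large, $\eps$ satisfies
\eqref{eq:range}, and the terms $o(\cdot)$ are uniform in $\eps$. The positive
constants $c,C$ depend only on $\kappa$ and may change from line to line. We
write $\NRM{\cdot}$ for the Euclidean and operator norms, $\one$ for the vector
of ones, and $P$ for the orthogonal projection on $\one^\perp$, in dimension
$n$ or $m$. The eigenvalues of $PMP$ are $0,\lambda_2,\ldots,\lambda_n$. For
Gaussian and exponential concentration, we refer to \cite{ledoux}.

The function $b\mapsto(\eps-b/m)\,b\,e^{1-b}$ on $(0,m\eps)$ is maximal at
$\beta$, where it equals $\Phi^{1/m}$. Taking $b=\min(1,m\eps/2)$ gives
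\begin{equation}\label{eq:Phi}
  \Phi\geq\Big(\frac{\eps\min(1,m\eps)}{4}\Big)^n,
  \quad\text{and}\quad
  \Phi\geq\eps^ne^{-2/\eps}\ \text{ if }m\eps\geq2.
\end{equation}
The mass of a row outside $k$ given indices has law $\mathrm{Beta}(n-k,k)$, so
it is at most $a$ with probability at most $\binom{n-1}{k-1}a^{n-k}$. Hence,
for a given row,
\begin{equation}\label{eq:row}
  \dP(\text{the mass outside some set of $k$ indices is at most }a)
  \leq n^{2k}a^{n-k}.
\end{equation}

\subsubsection*{Heavy entries}

We use three known facts. The first is due to Bai and Yin \cite{BY}, the second
can be found in \cite[sec. 2]{tao}, and the third is a case of the classical
convergence in $*$--moments to a circular element.

\begin{thm}[Powers of an i.i.d.\ matrix]\label{th:powers}
  Let $X_{i,j}$ be i.i.d.\ exponential variables of mean $1$, and let
  $A=n^{-1/2}(X_{i,j}-1)_{1\leq i,j\leq n}$. For fixed $k\geq1$, $l\geq0$ and
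  deterministic unit vectors $u,v$, we have in probability
  $$
  \NRM{A^k}\leq k+1+o(1),\qquad
  \DOT{A^ku,v}\to0,\qquad
  \frac1n\mathrm{Tr}(A^k(A^l)^\top)\to1_{k=l}.
  $$
\end{thm}

Set $L=n^{1/100}$, and call an entry \emph{heavy} if it is at least $L/(2n)$.
Fix $\vartheta\in(1/\kappa,1)$.

\begin{lem}[Decomposition]\label{le:dec}
  Let $\Lambda$ be a fixed positive multiple of $r$ or of $\log(1/\eps)$. With
  probability at least $1-e^{-c\Lambda n}$, the heavy entries of $M$ have sum
  at most $\Lambda$, and $M=B+R$ for some non--negative matrices $B,R$ such
  that
  \begin{enumerate}
  \item[(a)] $B$ is supported by the heavy entries, and $R_{i,j}\leq2L/n$ for
    all $i,j$;
  \item[(b)] $\NRM{RP}\leq C(1+\sqrt{L\Lambda})/\sqrt n$;
  \item[(c)] uniformly over $|\lambda|\geq\vartheta r$, the matrix
    $\lambda(\lambda-PRP)^{-1}$ has norm at most $C$, and its entries differ
    from those of the identity by $o(1)$.
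  \end{enumerate}
  The constants $c,C$ do not depend on the multiple.
\end{lem}

\begin{proof}
  Write $M_{i,j}=X_{i,j}/\sigma_i$ with $\sigma_i=\sum_jX_{i,j}$. The event
  $\max_i|\sigma_i/n-1|\leq n^{-1/3}$ is independent of $M$ and has probability
  at least $1/2$. The conclusion concerns only $M$, so we may work on this
  event at the price of a factor $2$. A heavy entry then has $X_{i,j}\geq L/4$.
  Since
  $$
  \dE\exp\big(\tfrac12X_{1,1}1_{X_{1,1}\geq L/4}\big)\leq1+2e^{-L/8},
  $$
  the sum of the heavy entries exceeds $\Lambda$ with probability at most
  $2e^{-\Lambda n/4}$.

  Set $R_{i,j}=\min(X_{i,j},L)/\sigma_i$, which gives (a), and let
  $A'_{i,j}=(\min(X_{i,j},L)-1)/\sqrt n$. Then
  $$
  \sqrt n\,RP=\mathrm{diag}(n/\sigma_i)\,A'P,
  $$
  and $A'=A$ with probability $1-o(1)$. Writing each $X_{i,j}$ as half the sum
  of two squared standard Gaussians makes $A'$ a $\sqrt{2L/n}$--Lipschitz
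  function of a Gaussian vector. Therefore $\NRM{A'}\leq3+\sqrt{L\Lambda}$
  outside an event of probability $e^{-\Lambda n/4}$, and (b) follows.

  If $r\geq n^{-1/4}$, then (b) gives $\NRM{RP}=o(r)$, hence (c). Otherwise
  $\Lambda n=o(n/L)$, and we may discard events of probability $e^{-tn/L}$ for
  any fixed $t>0$. Expand $P=I-\one\one^\top/n$ in $(PA'P)^k$. By theorem
  \ref{th:powers}, for fixed $k\geq1$, each entry of this matrix tends to $0$
  in probability. Its norm is at most $(k+2)^3$ with probability $1-o(1)$,
  because the terms with two inner factors $\one\one^\top/n$ tend to $0$. The
  norm and the entries are Lipschitz functions of $A'$ on $\{\NRM{A'}\leq3\}$.
  By Gaussian concentration, applied to Lipschitz extensions of them, these
  bounds hold for all entries at once, up to any fixed error, outside an event
  that we may discard. Since $\sqrt n\,PRP=PA'P+o(1)$ in norm and
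  $\vartheta\kappa>1$, the Neumann series converges geometrically and gives
  (c).
\end{proof}

From now on $\Lambda=C_1\log(1/\eps)$, and $\cD$ is the corresponding event of
lemma \ref{le:dec}. By \eqref{eq:Phi}, we can fix $C_1\geq1$ so large that
$\dP(\cD^c)=o(\Phi)$.

\subsubsection*{Removing one state}

We use the stick--breaking representation of \cite[sec. 2]{chafai}, namely
$$
M=\begin{pmatrix}1-\DOT{x,\one}&x^\top\\ y&(I-D)Q\end{pmatrix}
\quad\text{with}\quad D=\mathrm{diag}(y).
$$
Here $x,y,Q$ are independent, $x$ is uniform on
$\{x\in\dR_+^m:\DOT{x,\one}\leq1\}$, the $y_i$ are i.i.d.\ with density
$m(1-t)^{m-1}$ on $[0,1]$, and $Q\sim\cU(\cM_m)$. Set
$$
W=QP\quad\text{and}\quad\xi=W^\top\one=Q^\top\one-\one.
$$
Let $\delta>0$ be a constant, small enough in terms of $\kappa$. The constants
$C$ do not depend on it. We denote by $\cG_1$ the event where
\begin{enumerate}
\item[(G1)] the heavy entries of $Q$ have sum at most $\delta r$,
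  $\NRM{W}\leq2\delta r+C/\sqrt n$, $\NRM{\xi}\leq C$,
  $\NRM{\xi}_\infty\leq1/10$, and $\NRM{(\lambda-PW)^{-1}}\leq C/r$ for all
  $|\lambda|\geq r$;
\item[(G2)] the heavy entries of $y$ have sum at most $\delta r$, and
  $\NRM{y}\leq\delta r+3/\sqrt n$;
\item[(G3)] $\NRM{(r-PW)^{-1}Py}_\infty\leq1/4$.
\end{enumerate}
When $r\geq1/2$, (G3) follows from (G1) and (G2). The event $\cG_i$ is defined
in the same way, with state $i$ in place of state $1$.

\begin{lem}\label{le:good}
  We have $\dP(\cG_1^c)\leq e^{-c_\delta rn}$ for some constant $c_\delta>0$.
\end{lem}

\begin{proof}
  Lemma \ref{le:dec} applies to $Q$, with the same threshold for heavy entries
  and with $\delta r$ in place of $\Lambda$. This gives the parts of (G1) not
  involving $\xi$. For a unit vector $u$, the variable $\DOT{\xi,u}$ is a sum
  of $m$ i.i.d.\ centered log--concave variables of variance at most $m^{-2}$.
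  Bernstein's inequality gives
  \begin{equation}\label{eq:xi}
    \dP(|\DOT{\xi,u}|\geq t)\leq2\exp(-cm\min(t,t^2)).
  \end{equation}
  We apply it to the coordinate vectors and to a $1/2$--net of the sphere with
  at most $5^m$ points, and (G1) follows. The vector $my$ is stochastically
  dominated by a vector of i.i.d.\ exponential variables. Thus (G2) follows
  from the exponential moment used in lemma \ref{le:dec} and from exponential
  concentration of the norm. Finally, given $Q$ satisfying (G1), each
  coordinate in (G3) is a centered linear form in $y$ whose coefficients have
  norm at most $C/r$. Bernstein's inequality applies again.
\end{proof}

\begin{lem}[Linear criterion]\label{le:crit}
  On $\cG_1$, the quantities
  $$
  H=P(I-D)W,\quad z=-(r-H)^{-1}Py,\quad
  s=\eps-\frac{\DOT{y,\one}}{m}+\frac{\DOT{\one-y,Wz}}{m}
  $$
  are well defined. They satisfy $z\perp\one$, $\NRM{z}_\infty\leq1/2$,
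  $s=\eps+o(r)$, and
  \begin{equation}\label{eq:z}
    \NRM{z}\leq C\NRM{y}/r\leq C,\qquad
    \NRM{z+(r-PW)^{-1}Py}\leq C\NRM{y}.
  \end{equation}
  Moreover, on $\cG_1$, the inequality
  \begin{equation}\label{eq:crit}
    \DOT{x,\one+z}\leq s
  \end{equation}
  implies $\gamma\leq\eps$. Conversely, on $\cD\cap\cG_1$, if $\gamma\leq\eps$
  then $\lambda_2$ is real and positive, $|\lambda_3|<r$, and \eqref{eq:crit}
  holds.
\end{lem}

\begin{proof}
  We have $\NRM{H-PW}\leq\NRM{y}\NRM{W}\leq Cr\NRM{y}$ and
  $\NRM{y}\leq2\delta$. Hence $\NRM{(\lambda-H)^{-1}}\leq C/r$ for
  $|\lambda|\geq r$. The resolvent identity gives \eqref{eq:z}, and then (G3)
  gives $\NRM{z}_\infty\leq1/2$. Also
  $|s-\eps|\leq(\NRM{y}+\NRM{W}\NRM{z})/\sqrt m=o(r)$.

  In the coordinates $(v_1-v_j)_{j\geq2}$, the action of $M$ on vectors $v$
  modulo constants is given by $N=(I-D)Q-\one x^\top$. The eigenvalues of $N$
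  are therefore $\lambda_2,\ldots,\lambda_n$. For $u\perp\one$,
  $$
  N\one=(1-\DOT{x,\one})\one-y,\qquad
  Nu=Hu+\Big(\frac{\DOT{\one-y,Wu}}{m}-\DOT{x,u}\Big)\one.
  $$
  The Schur complement formula on $\dR\one\oplus\one^\perp$ gives
  $$
  \det(r-N)=\det\big((r-H)|_{\one^\perp}\big)\,\big(\DOT{x,\one+z}-s\big).
  $$
  The first factor is positive, since $H$ has spectral radius less than $r$. So
  \eqref{eq:crit} is equivalent to $\det(r-N)\leq0$, which forces an eigenvalue
  of $N$ in $[r,\infty)$.

  For the converse, write $B=e_1b^\top+B'$, where $b$ is the first row of $B$.
  We have $\NRM{b}_1\leq\min(1,\Lambda)\leq Cr$. By (G1) and (G2), the entries
  of $B'$ have sum at most $2\delta r$. Let $Z=P(R+B')P$. By lemma
  \ref{le:dec}(c), for $|\lambda|\geq\vartheta r$, the matrix
  $\lambda(\lambda-Z)^{-1}$ exists and its entries are within $C\delta$ of
  those of the identity. Consequently
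  $$
  \lambda\,\frac{\det(\lambda-PMP)}{\det(\lambda-Z)}
  =\lambda-\lambda\,b^\top P(\lambda-Z)^{-1}Pe_1=\lambda-b_1-f(\lambda),
  $$
  with $f$ holomorphic and $|f|\leq C\delta r$. Every eigenvalue of $PMP$ of
  modulus at least $r$ thus lies within $C\delta r$ of $b_1\geq0$. If there is
  one, Rouch\'e's theorem on the disc of center $b_1$ and radius
  $(1-\vartheta)r/2$ shows that it is unique and simple. It is then real and
  positive, and $\det(r-N)\leq0$.
\end{proof}

\subsubsection*{Finding the slow state}

The next lemma rules out all other ways of producing a small gap.

\begin{lem}\label{le:slow}
  We have
  $\dP(\{\gamma\leq\eps\}\cap\cD\cap\cG_1^c\cap\cdots\cap\cG_n^c)=o(\Phi)$.
\end{lem}

\begin{proof}
  Assume that $\cD$ holds and that $PMu=\lambda u$, with $|\lambda|\geq r$ and
  $0\neq u\perp\one$. At the price of a factor $n$ in the probabilities, we may
  assume that $u_1=1=\NRM{u}_\infty$. This factor is harmless, since every
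  bound below is at most $\Phi e^{-c'rn}$ for some constant $c'>0$. We have
  \begin{equation}\label{eq:u}
    u=(\lambda-PRP)^{-1}PBu\quad\text{and}\quad\NRM{Bu}_1\leq\Lambda.
  \end{equation}

  \emph{Step 1: the range $\eps\geq1/2$.} Here $\Lambda\leq Cr$. By
  \eqref{eq:u} and lemma \ref{le:dec}(c), we have $\lambda=(Bu)_1+o(r)$. So the
  heavy entries of the first row have sum at least $r-o(r)$, and there are at
  most $2\Lambda n/L$ of them. By \eqref{eq:row} and \eqref{eq:Phi}, the first
  row lies in a fixed set of probability at most
  $\eps^ne^{o(rn)}\leq\Phi e^{o(rn)}$. It is independent of $\cG_1$, and lemma
  \ref{le:good} concludes.

  \emph{Step 2: the range $n^{-1/2}\leq\eps\leq1/2$.} We begin with estimates
  valid for all $\eps\leq1/2$. We have $\Lambda\leq Cn^{1/1000}$ and
  $\NRM{RP}\leq n^{-0.49}$, while \eqref{eq:u} gives $\NRM{u}\leq C\Lambda$.
  Thus $\NRM{Ru}\leq n^{-0.48}$, and
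  $$
  Mu=\lambda u+h\one\quad\text{with}\quad|h|\leq2n^{-0.98}.
  $$
  Let $\eta=n^{-1/10}$, let $S$ be the set of rows of $B$ with sum larger than
  $\eta$, and let $T$ be its complement. Then $|S|\leq n^{0.11}$ and
  \begin{equation}\label{eq:bulk}
    |u_j|\leq3\eta\quad\text{for all }j\in T.
  \end{equation}
  In particular $1\in S$. Put $a_i=\sum_{j\in T}M_{i,j}$. The first coordinate
  of $Mu$ gives $1-\eps-|h|\leq1-(1-3\eta)a_1$. If $\eps\geq n^{-1/2}$, then
  $a_1\leq(1+o(1))\eps$, and we conclude as in step 1.

  \emph{Step 3: the phase of $\lambda$.} From now on $\eps\leq n^{-1/2}$. All
  our exceptional sets of indices have at most $n^{1/4}$ elements. Choosing
  them, and replacing $n-k$ by $n$ in bounds such as \eqref{eq:row} with
  $a\geq c\eps$, costs a factor $e^{o(n)}$.

  Almost surely $M$ has positive entries, so $\lambda\neq1$. The vector
  $v=u+v_0\one$ with $v_0=h/(\lambda-1)$ satisfies $Mv=\lambda v$. Let
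  $\varphi\in[-\pi,\pi]$ be the argument of $\lambda$, let
  $\omega=\lambda/|\lambda|$, and choose $i$ with
  $|v_i|=\NRM{v}_\infty\geq1/2$. Since $\lambda^kv_i$ is a convex combination
  of the coordinates of $v$, there is for each $k\geq0$ a state $j_k$ with
  \begin{equation}\label{eq:circle}
    \mathrm{Re}\,\frac{v_{j_k}}{\omega^kv_i}\geq1-k\eps,
    \quad\text{hence}\quad
    |v_{j_k}-\omega^kv_i|\leq|v_i|\sqrt{2k\eps}.
  \end{equation}

  Suppose that $L\eps\leq|\varphi|\leq L^{-1/2}$. Taking $k\leq2\pi/|\varphi|$,
  we see that every point of the circle of radius $|v_i|$ centered at $0$ is
  within $5|v_i|L^{-1/2}$ of a coordinate of $v$. Half of this circle is at
  distance at least $|v_i|$ from $v_0$. Hence $|u_j|\geq1/4$ for at least
  $c\sqrt L=cn^{1/200}$ indices. This contradicts $\NRM{u}^2\leq Cn^{1/500}$.

  Suppose that $|\varphi|\geq L^{-1/2}$. Then $v_0=o(1)$, so
  $|v_j|\leq|v_i|/2$ on $T$. By \eqref{eq:circle}, the states $j_0$ and $j_1$
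  are distinct, and each $j\in\{j_0,j_1\}$ satisfies
  $$
  (1-\eps)^2|v_i|\leq|\lambda v_j|\leq(1-a_j/2)|v_i|.
  $$
  So two rows have $a_j\leq4\eps$, which has probability at most
  $(4\eps)^{2n}e^{o(n)}$. This is negligible by \eqref{eq:Phi}, because
  $\eps/\min(1,m\eps)\to0$.

  We are left with $|\varphi|\leq L\eps$. Then $g=1-\lambda$ satisfies
  $|g|\leq2L\eps$ and $\mathrm{Re}\,g\leq(1+o(1))\eps$.

  \emph{Step 4: leaving and entering state $1$.} Consider the chain on
  $\{2,\ldots,n\}$ which stays in place whenever $M$ would jump to $1$. Let $p$
  be its invariant law, seen as a row vector with $p_1=0$. Averaging
  $Mv=\lambda v$ against $p$ and subtracting the first coordinate, we obtain
  \begin{equation}\label{eq:identity}
    g\Big(1-\sum_jp_ju_j\Big)=\sum_{j\neq1}(M_{1,j}+p_jM_{j,1})(1-u_j).
  \end{equation}
  Every term on the right has a non--negative real part.

  Let $a=\min\{a_j:j\in S\setminus\{1\}\}$, with $a=1$ if $S=\{1\}$. A row
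  indexed by $T$ gives mass at most $\eta+2|S|L/n\leq2\eta$ to $S$. The
  stationary flows between $T$ and $S\setminus\{1\}$ are equal, so
  \begin{equation}\label{eq:flow}
    p(S)\leq2\eta\,p(T)/a.
  \end{equation}
  Next, let $q$ be the vector $(p1_T)R$ with its first coordinate replaced by
  $0$. Then $q\leq p$, $\NRM{q}_\infty\leq2Lp(T)/n$, and $p_j\geq(qR)_j$ for
  $j\neq1$. The vector $qR$ has sum at least $(1-2\eta)p(T)$, and
  $\NRM{qRP}\leq2n^{-0.98}p(T)$. Hence there is a set $T'\subset T$, missing at
  most $n^{1/4}$ of the $n$ states, on which $p_j\geq(1-3\eta)p(T)/n$. Taking
  real parts in \eqref{eq:identity} and using \eqref{eq:bulk}, we get
  \begin{equation}\label{eq:key}
    (1-o(1))\sum_{j\in T'}\Big(x_j+\frac{p(T)}{m}\,y_j\Big)
    \leq\mathrm{Re}\,g+|g|\,(3\eta+p(S)).
  \end{equation}

  \emph{Step 5: the case $a\leq n^{-1/20}$.} By \eqref{eq:flow} and
  \eqref{eq:key},
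  $$
  \sum_{j\in T'}x_j\leq CL\eps
  \quad\text{and}\quad
  \sum_{j\in T'}y_j\leq CLm\eps\,(1+\eta/a).
  $$
  The first row, the row achieving $a$, and the rows indexed by $T'$ are
  distinct. They are thus independent once the indices are fixed. The case
  $a\leq\eps$ has probability at most $(CL\eps^2)^n$, which is negligible by
  \eqref{eq:Phi}. Otherwise, $t/2<a\leq t$ for a dyadic number
  $t\in[\eps,2n^{-1/20}]$. The density of $y_j$ is at most $m$, so
  $\dP(\sum_{T'}y_j\leq b)\leq(Cb)^{|T'|}$ for all $b>0$. For a given $t$, the
  probability is therefore at most
  $$
  \Big(CL\eps\,t\,\min\big(1,Lm\eps(1+\eta/t)\big)\Big)^n
  \leq\big(CL^2(t+\eta)\big)^n\,\Phi.
  $$
  Since $L^2n^{-1/20}\to0$, the sum over $t$ is negligible.

  \emph{Step 6: the case $a>n^{-1/20}$.} Now $p(S)\leq2n^{-1/20}$. By
  \eqref{eq:key}, for a deterministic $\eps'=(1+o(1))\eps$, the following event
  $\cA$ holds: some $T'\subset\{2,\ldots,n\}$ of size $k\geq n-n^{1/4}$
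  satisfies $\sum_{T'}(x_j+y_j/m)\leq\eps'$. Put
  \begin{equation}\label{eq:theta}
    \theta=\frac{1}{\eps-\beta/m}=\frac{m(1-\beta)}{\beta},
    \quad\text{so that}\quad
    m+\theta=\frac m\beta,\quad\theta\eps=2-\beta.
  \end{equation}
  Fix $T'$ and condition on $y$. We use \eqref{eq:row} and the inequality
  $t_+^k\leq\theta^{-k}e^{k(\theta t-1)}$, valid for all real $t$. Integrating
  over $y$, we bound the probability by
  $$
  e^{o(n)}\,\theta^{-k}e^{k(\theta\eps'-1)}
  \Big(\frac{m}{m-1+k\theta/m}\Big)^k
  =e^{o(n)}\big(\theta^{-1}e^{1-\beta}\beta\big)^m=e^{o(n)}\Phi.
  $$
  Hence $\dP(\cA)\leq e^{o(n)}\Phi$. The event $\cA$ is independent of (G1).
  Given $x$, it is decreasing in $y$, while the failure of (G2) is increasing
  in $y$. Condition (G3) is redundant here. By the Harris inequality,
  $\dP(\cA\cap\cG_1^c)\leq2\,\dP(\cA)\,\dP(\cG_1^c)$, and lemma \ref{le:good}
  concludes.
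\end{proof}

\section{Proofs of theorems \ref{th:tail} and \ref{th:shape}}
\label{se:tail}

On $\cG_1$, define
$$
\Psi=s_+^m\prod_j(1+z_j)^{-1}.
$$
Let $\cE_1$ be the intersection of $\cG_1$, \eqref{eq:crit} and
$\{M_{1,1}\geq r/2\}$, and define $\cE_i$ in the same way.

\begin{lem}[Integration over the slow row]\label{le:row}
  The events $\cE_1,\ldots,\cE_n$ are disjoint and contained in
  $\{\gamma\leq\eps\}$. Moreover,
  $$
  \dP(\cE_1)=(1+o(1))\,\dE[\Psi1_{\cG_1}]
  \quad\text{and}\quad
  \dP(\gamma\leq\eps)\leq n\,\dE[\Psi1_{\cG_1}]+o(\Phi).
  $$
\end{lem}

\begin{proof}
  On $\cG_i$ we have $M_{j,j}\leq\delta r+L/(2n)<r/2$ for $j\neq i$, so the
  events are disjoint. The inclusion is part of lemma \ref{le:crit}. The
  vectors $x\in\dR_+^m$ satisfying \eqref{eq:crit} form a simplex of volume
  $\Psi/m!$, and the density of $x$ equals $m!$ on its support. Lemmas
  \ref{le:crit} and \ref{le:slow} now give the upper bound.

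  If $s>0$, a uniform point of this simplex is given by $x_j=sx'_j/(1+z_j)$,
  where $x'$ is uniform on $\{x'\in\dR_+^m:\DOT{x',\one}\leq1\}$. Since
  $z\perp\one$, the vector with coordinates $z_j/(1+z_j)$ has bounded sum and
  bounded norm. Its scalar product with $x'$ therefore has second moment
  $O(n^{-2})$. It follows that
  \begin{equation}\label{eq:exit}
    \DOT{x,\one}=s\,(1+O(1/n))\quad\text{in probability}.
  \end{equation}
  As $s=1-r+o(r)$, a fraction $1-o(1)$ of the simplex satisfies
  $\DOT{x,\one}\leq1-r/2$. This gives the estimate of $\dP(\cE_1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:tail}]
  It remains to evaluate $\dE[\Psi1_{\cG_1}]$. By extracting subsequences, we
  may assume that $\beta$ converges and that $\sqrt n\,r$ tends to some
  $\rho\in[\kappa,\infty]$.

  \emph{Step 1: linearization.} Fix $Q$ satisfying (G1), and let $w$ solve
  $(r-PW)^\top w=\xi$. Then $w\perp\one$ and $\NRM{w}\leq C/r$. Since
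  $(r-PW)z=-P(y+DWz)$, we have
  $$
  \DOT{\one,Wz}=\DOT{\xi,z}=-\DOT{w,y+DWz}.
  $$
  Consequently
  $$
  ms=m\eps-\DOT{\one+w,y}-e
  \quad\text{with}\quad e=\DOT{\one+w,DWz}.
  $$
  By \eqref{eq:beta} we have $(1-\beta)\eps\leq1/m$, and thus
  $(1-\beta)/r^2\leq C$. With $\theta$ as in \eqref{eq:theta}, the bounds
  \eqref{eq:z} give
  \begin{equation}\label{eq:rem}
    \theta|e|\leq C\NRM{W}\,\frac m\beta\,\NRM{y}^2.
  \end{equation}
  Set $\tilde w=(1-\beta)w$. From $w-\xi=\eps w+W^\top w$ we get
  \begin{equation}\label{eq:w}
    \NRM{\tilde w-(1-\beta)\xi}\leq C\NRM{W}+o(1).
  \end{equation}
  In particular $\NRM{\tilde w}\leq C$ and $\NRM{\tilde w}_\infty\leq1/2$.

  \emph{Step 2: change of measure.} Put
  $$
  U=m(\theta s-1)=m(1-\beta)-\theta\DOT{\one+w,y}-\theta e.
  $$
  Then $s_+^m=\theta^{-m}\exp(U)\chi(U)$, where
  $\chi(U)=(1+U/m)_+^m\exp(-U)\in[0,1]$. Let $\tilde\dP$ be the law under which
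  $Q$ keeps its distribution and, given $Q$ satisfying (G1),
  $$
  y_j=\frac{E_j}{\mu_j}
  \quad\text{with}\quad
  \mu_j=m+\theta(1+w_j)=\frac m\beta\,(1+\tilde w_j),
  $$
  the $E_j$ being i.i.d.\ exponential variables of mean $1$. Comparing
  densities gives the exact formula
  \begin{equation}\label{eq:tilt}
    \dE[\Psi1_{\cG_1}]=\Phi\;\tilde\dE\Big[1_{\cG_1}\,\chi(U)\exp(V)
    \prod_j(1+\tilde w_j)^{-1}\prod_j(1+z_j)^{-1}\Big],
  \end{equation}
  where
  $$
  V=-\theta e+\sum_j\big((m-1)\log(1-y_j)+my_j\big).
  $$

  The integrand is bounded in $L^2(\tilde\dP)$. Indeed, $\tilde w$ and $z$ have
  zero sum, so the two products are at most $\exp(\NRM{\tilde w}^2)$ and
  $\exp(\NRM{z}^2)$. By \eqref{eq:rem},
  $$
  2V\leq\sum_j\frac{2E_j+C\delta E_j^2}{\mu_j}.
  $$
  On $\cG_1$ we have $E_j\leq\mu_j$, and under this restriction the $j$-th term
  is at most $E_j/2$. Its exponential, so restricted, has mean at most
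  $1+C/\mu_j\leq1+C/m$. The $E_j$ are independent, and the bound follows.

  \emph{Step 3: limits.} We find the limit in probability, or in law, of each
  factor in \eqref{eq:tilt} under $\tilde\dP$. The vector $\xi$ is a sum of $m$
  i.i.d.\ centered vectors with covariance $P/(m(m+1))$, whose norms have
  fourth moment $O(m^{-2})$. Thus $\NRM{\xi}^2$ has mean $(m-1)/(m+1)$ and
  variance $O(1/m)$. Also $\NRM{\xi}_\infty\to0$ by \eqref{eq:xi}, and
  $\NRM{W}=O(n^{-1/2})$. By \eqref{eq:w}, $\NRM{\tilde w}_\infty\to0$ and
  $$
  \prod_j(1+\tilde w_j)^{-1}=\exp\big((1-\beta)^2/2\big)+o(1).
  $$
  The law of large numbers gives $\sum y_j=(1+o(1))\beta$,
  $m\sum y_j^2=(2+o(1))\beta^2$ and $m\sum y_j^3=o(1)$. By \eqref{eq:rem},
  $\theta e=o(1)$. Hence
  $$
  V=\beta-\beta^2+o(1).
  $$
  Next, $\theta(1+w_j)/\mu_j=1-\beta/(1+\tilde w_j)$, so that
  $$
  U=(1-\beta)\sum_j(1-E_j)
  -\beta\sum_j\frac{\tilde w_j}{1+\tilde w_j}\,E_j+o(1).
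  $$
  Given $Q$, the second sum has bounded mean and variance. By the central limit
  theorem, $\chi(U)$ is asymptotically distributed as
  $\exp(-(1-\beta)^2G^2/2)$ with $G$ standard Gaussian. The mean of this
  variable is $(1+(1-\beta)^2)^{-1/2}$.

  We turn to $z$. If $\rho=\infty$, then $\NRM{y}/r\to0$, so (G3) holds and
  $\NRM{z}\to0$. If $\rho<\infty$, then $\beta\to1$ and
  $\NRM{y-E/m}=o(n^{-1/2})$. By \eqref{eq:z}, both $-z$ and the vector in (G3)
  are then within $o(1)$ in norm of
  $$
  z'=\frac1m\,(r-PW)^{-1}P(E-\one).
  $$
  Bernstein's inequality gives $\NRM{z'}_\infty\to0$. Given $Q$, the variable
  $\NRM{z'}^2$ has variance $O(1/n)$, and its mean is $m^{-2}$ times the
  squared Hilbert--Schmidt norm of $(r-PW)^{-1}P$. In the exponential
  representation of $Q$, we have $\sqrt n\,PW=PAP+o(1)$ in norm. The Neumann
  series converges geometrically, as in lemma \ref{le:dec}. The last part of
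  theorem \ref{th:powers}, which is unaffected by the projections, then yields
  $$
  \NRM{z'}^2\to\sum_{k\geq0}\rho^{-2k-2}=\frac{1}{\rho^2-1}.
  $$
  In both cases,
  $$
  \prod_j(1+z_j)^{-1}=\exp\Big(\frac{1}{2(nr^2-1)}\Big)+o(1).
  $$
  With probability $1-o(1)$, the vector $y$ has no heavy entry and
  $\NRM{y}\leq3/\sqrt n$. Thus $\tilde\dP(\cG_1)\to1$. We can now pass to the
  limit in \eqref{eq:tilt}. Since
  $(1-\beta)^2/2+\beta-\beta^2=(1-\beta^2)/2$, lemma \ref{le:row} gives the
  announced formula.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:shape}]
  By the previous proof, the disjoint events $\cE_i\cap\cD$ cover
  $\{\gamma\leq\eps\}$ up to a conditional probability $o(1)$. On
  $\cE_i\cap\cD$, the claims on $\lambda_2$ and $\lambda_3$ come from lemma
  \ref{le:crit}, and $i$ is the only state with $M_{i,i}\geq r/2$. By
  \eqref{eq:tilt}, the law of $(Q,y)$ given $\cE_1$ has a density with respect
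  to $\tilde\dP$ which is bounded in $L^2$. So the estimates
  $\sum y_j=(1+o(1))\beta$ and $\theta s=1+U/m=1+o(1)$ still hold in
  probability given $\cE_1$. Together with \eqref{eq:exit} and $s=\eps+o(r)$,
  they give the three remaining claims.
\end{proof}

\section{Proof of theorem \ref{th:fixed}}
\label{se:fixed}

Here $n\geq3$ is fixed, the constants $c,C$ depend on $n$, and we may assume
that $\eps$ is small. We need two classical facts on an eigenvalue $\lambda$ of
an $n\times n$ Markov matrix. If $|\lambda|=1$, then $\lambda$ is a root of
unity of order at most $n$, by the Perron--Frobenius theorem. In all cases,
\begin{equation}\label{eq:DD}
  |\mathrm{Im}\,\lambda|\leq(1-\mathrm{Re}\,\lambda)\cot(\pi/n),
\end{equation}
by a theorem of Dmitriev and Dynkin \cite{DD}.

\begin{lem}\label{le:classes}
  Let $M\in\cM_n$ have positive entries and $\gamma\leq\eps$. There exist a
  probability vector $\mu$, a partition of the states into at least two
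  classes, each of $\mu$--mass at least $c$, and a permutation $\pi$ of the
  classes, with the following property. Writing $[i]$ for the class of $i$,
  $$
  \mu_iM_{i,j}\leq\mu_j+C\eps\ \text{ for all }i,j,
  \quad\text{and}\quad
  \mu_iM_{i,j}\leq C\eps\ \text{ if }[j]\neq\pi[i].
  $$
\end{lem}

\begin{proof}
  By compactness, $\lambda_2$ is close to a root of unity $\omega$, of order
  $q\leq n$. Inequality \eqref{eq:DD} for $M^q$ improves this to
  $|\lambda_2-\omega|\leq C\eps$. A left eigenvector thus provides $w$ with
  $$
  \NRM{w}_1=1,\quad\sum_jw_j=0,\quad\NRM{wM-\omega w}_1\leq C\eps.
  $$
  If $\omega=1$, we make $w$ real by taking its real or imaginary part and
  normalizing. Write $w_j=\mu_j\zeta_j$ with $\mu_j\geq0$ and $|\zeta_j|=1$,
  and with $\zeta_j=\pm1$ if $\omega=1$. We have $(\mu M)_j\geq|(wM)_j|$, and
  the sums over $j$ of the two sides differ by at most $C\eps$. This gives the
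  first inequality. Pairing $wM$ with $(\omega\zeta_j)_j$ gives
  $$
  \sum_{i,j}\mu_iM_{i,j}\,|\zeta_i-\omega\zeta_j|^2\leq C\eps.
  $$

  If $\omega=1$, the classes are given by the two signs and $\pi$ is the
  identity. Each class has mass $1/2$. Otherwise, cut the unit circle into $q$
  equal arcs whose endpoints are at distance at least $c$ from every $\zeta_j$.
  The classes are given by these arcs, and $\pi$ is the cyclic permutation
  induced by $\omega^{-1}$. In both cases, $[j]\neq\pi[i]$ implies
  $|\zeta_i-\omega\zeta_j|\geq c$, which gives the second inequality. In the
  cyclic case, it follows that $\mu(\pi K)\geq\mu(K)-C\eps$ for every class
  $K$. So every class has mass at least $1/q-C\eps$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:fixed}]
  We start with the upper bound. Let $J=\lfloor\log_2(1/\eps)\rfloor$. With the
  notation of lemma \ref{le:classes}, set $A_l=\{i:\mu_i\geq c'2^{-l}\}$ for
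  $1\leq l\leq J$, where the constant $c'$ is so small that $A_1$ meets every
  class. Say that $(i,j)$ is \emph{blocked} by a set $A$ if $i\in A$ and either
  $j\notin A$ or $[j]\neq\pi[i]$. Let $d_{i,j}$ be the number of levels $l$
  such that $A_l$ blocks $(i,j)$. The two inequalities of lemma
  \ref{le:classes} give
  \begin{equation}\label{eq:blocked}
    M_{i,j}\leq C\,2^{-d_{i,j}}\quad\text{for all }i,j.
  \end{equation}
  Each row has an entry with $d_{i,j}=0$, and its other $n-1$ entries have a
  bounded joint density. For given classes, $\pi$ and $(A_l)$, the probability
  of \eqref{eq:blocked} is therefore at most $C\prod_l2^{-h(A_l)}$, where
  $h(A)$ is the number of pairs blocked by $A$.

  If $A$ has $k_K\geq1$ elements in each class $K$, the Cauchy--Schwarz
  inequality gives
  $$
  h(A)=\sum_Kk_K(n-k_{\pi K})\geq\sum_Kk_K(n-k_K)\geq2n-2.
  $$
  Equality requires exactly two classes with $k_K\in\{1,n-1\}$, and then
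  $|A|\in\{2,n\}$. An increasing sequence $(A_l)$ is determined by its distinct
  terms, for which there are at most $C$ choices, and by the number of times
  each is repeated. At most two of the distinct terms have $h=2n-2$, and each
  repetition of another term costs an extra factor at most $1/2$. The numbers
  of repetitions add up to $J$. Summing over them, we get
  $$
  \dP(\gamma\leq\eps)\leq C\,J\,2^{-(2n-2)J}.
  $$

  For the lower bound, let $\alpha>0$ be a small constant depending on $n$. For
  each dyadic number $t\in[\eps,\alpha]$, consider the event where
  $M_{1,j}\leq\alpha\eps$ for $j\geq2$, $M_{2,1}\leq\alpha\eps$, and
  $$
  \frac t2<M_{2,j}\leq t,\qquad
  M_{j,1}\leq\frac{\alpha\eps}{t},\qquad
  M_{j,2}\geq\frac12\qquad\text{for all }j\geq3.
  $$
  These events are disjoint since $n\geq3$, and there are at least
  $c\log(1/\eps)$ of them. Each has probability at least
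  $$
  c\,\eps^{n-1}\cdot\eps\cdot t^{n-2}\cdot(\eps/t)^{n-2}=c\,\eps^{2n-2}.
  $$
  On such an event, start the chain from state $2$. At any time, the
  probability of being in $\{3,\ldots,n\}$ without having visited $1$ is at
  most $2nt$. So the first visit to $1$ occurs at any given time with
  probability at most $3n\alpha\eps$. Take $k=\lceil\log(2n)/\eps\rceil$. If
  $\alpha$ is small enough, then $(M^k)_{2,2}\geq3/4$, and likewise
  $(M^k)_{1,1}\geq3/4$. Therefore
  $$
  1+(n-1)|\lambda_2|^k\geq\mathrm{Tr}(M^k)\geq3/2,
  $$
  and $|\lambda_2|\geq(2n)^{-1/k}\geq e^{-\eps}\geq1-\eps$. This proves the
  lower bound. The statement on the moments of $1/\gamma$ follows by
  integrating the tail.
\end{proof}

\end{document}
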